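# Quantum Markov Order: KMS Detailed Balance with Thermal Ancillas Approximates Every Gibbs-Preserving Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Markov chains with detailed balance generate the same order on distributions as all chains with the same equilibrium. We prove a quantum theorem of this kind. Let $\sigma$ be a positive definite density matrix in finite dimension. Every quantum channel that preserves $\sigma$ can be approximated by attaching an ancilla in equilibrium and running finitely many Lindblad semigroups, each of which satisfies Kubo–Martin–Schwinger (KMS) detailed balance for the product equilibrium. The ancilla and the generators depend on the channel and the accuracy; no locality or efficiency is claimed. Thus, with such ancillas and up to closure, reversible kinetics generate the whole Gibbs-preserving order. It also follows that a lower semicontinuous, ancilla-invariant divergence which never increases in reversible kinetics satisfies the data processing inequality for positive definite reference states.

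## 1. Introduction

### 1.1. A Bit of History: Detailed Balance

A kinetic law can respect an equilibrium in two ways. It can leave the equilibrium at rest, or it can balance each elementary process against its reverse. Boltzmann used the second, stronger condition in 1872. How much is lost by imposing it?

For finite Markov chains, Gorban, Gorban and Judge [1] found in 2010 that no attainable distribution is lost. At each distribution, any velocity produced by a chain with a given equilibrium is also produced by a chain with detailed balance. The two classes therefore have the same *Markov order* and the same Lyapunov functions [2]. Lostaglio and Korzekwa [3] later showed that two-level thermalizations suffice for all Markovian thermal transformations of energy populations.

In quantum theory, the weaker condition defines the *Gibbs-preserving channels*. The stronger condition has several versions. Alicki's version [4], now called GNS detailed balance, forces the kinetics to commute with free time evolution. The KMS version [5] does not. It has become a basic tool for preparing quantum Gibbs states [6].

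Gibbs-preserving channels have been difficult to obtain from more restrictive thermal models. The thermal operations of [7] form a strictly smaller class. Faist, Oppenheim and Renner [8] exhibited a Gibbs-preserving channel that turns an energy eigenstate into a superposition, which thermal operations cannot do. Tajima and Takagi [9] found channels whose exact thermal implementation requires infinite coherence. Even for a uniform equilibrium, the non-factorizable channels of Haagerup and Musat [10] are not limits of unitary interactions with maximally mixed baths.

An ancilla in equilibrium does enlarge the power of Markov kinetics. Son and Ng [11] proved that such ancillas raise Markovian thermal operations exactly to the thermal operations. This leaves the gap to Gibbs-preserving channels. We show that KMS detailed balance closes it.

### 1.2. Key Points

We work in finite dimension with positive definite equilibria. "Reversible" means KMS detailed balanced.

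1. Reversible semigroups on a system and an equilibrium ancilla approximate every Gibbs-preserving channel (Theorem 1). One protocol works for all input states, and no separate Hamiltonian control is needed.
2. With an ancilla, time-dependent reversible kinetics can follow all trajectories of a given equilibrium-preserving Lindblad equation, to any accuracy on a finite time interval (Corollary 2).
3. Among lower semicontinuous, ancilla-invariant divergences, detailed balance admits no additional entropies (Corollary 3).

The proof uses the duality between orders and entropies. We study all Lyapunov functions of reversible protocols that are additive over direct sums and satisfy a linear bound. We prove that no quantum measurement can increase them. A separation argument then gives the protocols.

### 1.3. Structure of the Paper

Section 2 states the main theorem and derives its consequences. Section 3 reduces it to an inequality for Lyapunov functions. This inequality is proved for filters in Section 4 and for arbitrary channels in Section 5. Section 6 describes the origins of the constructions. The Appendix contains the calculation for one weak measurement.

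## 2. Reversible Quantum Kinetics

### 2.1. Generators

All systems are finite-dimensional. A *channel* is a completely positive trace-preserving map. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. An *equilibrium* is a matrix $\sigma>0$, not necessarily normalized. A *thermal ancilla* is an additional system prepared in its equilibrium density matrix $\tau>0$.

**Definition 1.** A Lindblad generator

$$
L\rho=\sum_jV_j\rho V_j^*-G\rho-\rho G^*,\qquad G+G^*=\sum_jV_j^*V_j,
$$

is *reversible for $\sigma$* if $G\sigma^{1/2}$ is Hermitian and taking adjoints permutes the list of matrices $V_j\sigma^{1/2}$.

Substitution gives the KMS condition

$$
L(\sigma^{1/2}X\sigma^{1/2})=\sigma^{1/2}L^*(X)\sigma^{1/2},
$$

and in particular $L\sigma=0$. Conversely, every KMS-symmetric generator has this form [5], although we do not need that fact.

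Reversibility survives unitary conjugation, tensoring with the identity map of an ancilla, and extension of $V_j$ and $G$ by zero to a direct summand. The *reset* generator $\rho\mapsto(\operatorname{Tr}_{\mathcal A}\rho)\otimes\tau-\rho$ of an ancilla $\mathcal A$ is reversible for $\sigma\otimes\tau$. Its jump operators are $1\otimes\tau^{1/2}|a\rangle\langle b|$.

### 2.2. The Main Theorem

**Theorem 1.** *Let $\sigma>0$ be a density matrix and let $T$ be a channel with $T\sigma=\sigma$. For every $\varepsilon>0$ there are a thermal ancilla $\tau$ and generators $L_1,\dots,L_n$, reversible for $\sigma\otimes\tau$, such that*

$$
\bigl\|e^{L_n}\cdots e^{L_1}(\rho\otimes\tau)-(T\rho)\otimes\tau\bigr\|_1\le\varepsilon \tag{1}
$$

*for all density matrices $\rho$.*

The condition $T\sigma=\sigma$ is clearly necessary.

Write $\rho\succ_\sigma\rho'$ if $\rho'$ is a limit of system marginals of states $e^{L_n}\cdots e^{L_1}(\rho\otimes\tau)$ with reversible $L_j$. Theorem 1 describes this order completely.

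**Corollary 1.** *We have $\rho\succ_\sigma\rho'$ if and only if some channel satisfies $T\sigma=\sigma$ and $T\rho=\rho'$.* $\square$

The next statement is a counterpart of the classical equivalence of velocities.

**Corollary 2.** *Let $L$ be any Lindblad generator with $L\sigma=0$, and let $t_*,\varepsilon>0$. There are a thermal ancilla $\tau$ and a piecewise constant generator $L(t)$, reversible for $\sigma\otimes\tau$, whose solution from $\rho\otimes\tau$ stays within $\varepsilon$ of $(e^{tL}\rho)\otimes\tau$ in trace norm, for all density matrices $\rho$ and all $t\in[0,t_*]$.*

*Proof.* Take a protocol (1) for $e^{\Delta L}$ with error $\varepsilon'$. Add a uniform register with $N$ states to its ancilla. Run the protocol conditionally on register state 1, then on state 2, and so on. The conditional generators are extensions by zero, so they are reversible. Scale them so that one sweep takes time $\Delta$, and repeat the sweeps.

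At each moment, every register block except one holds an approximation to the state at one of the two adjacent grid times. The total error is at most $(t_*/\Delta+1)\varepsilon'+2/N+O(\Delta)$. $\square$

### 2.3. No More Entropies from Detailed Balance

**Corollary 3.** *Let $D(\rho\|\sigma)\in(-\infty,\infty]$ be defined for density matrices of all dimensions, with $\sigma>0$. Suppose that*

1. *$D$ is lower semicontinuous in $\rho$;*
2. *tensoring both arguments with the same thermal ancilla, on either side, leaves $D$ unchanged;*
3. *$D(e^L\rho\|\sigma)\le D(\rho\|\sigma)$ whenever $L$ is reversible for $\sigma$.*

*Then $D(T\rho\|T\sigma)\le D(\rho\|\sigma)$ for every channel with $T\sigma>0$.*

*Proof.* First let $T\sigma=\sigma$, and let $T_\varepsilon$ be the channel induced on the system by (1). Follow that protocol by the reset semigroup and let the reset time tend to infinity. The three assumptions give $D(T_\varepsilon\rho\|\sigma)\le D(\rho\|\sigma)$. Now let $\varepsilon\to0$.

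In general, apply this case to the channel $Y\mapsto\sigma\otimes T(\operatorname{Tr}_2Y)$. It preserves $\sigma\otimes T\sigma$ and takes $\rho\otimes T\sigma$ to $\sigma\otimes T\rho$. $\square$

### 2.4. What Cannot Be Relaxed

*The ancilla is needed.* Products of exponentials have positive determinant on the real space of Hermitian matrices. The qubit channel $\rho\mapsto(2\operatorname{Tr}\rho\cdot1-\rho)/3$ preserves the uniform state and has negative determinant.

The literal equivalence of velocities also fails. Put $X=\sigma^{-1/2}\rho\sigma^{-1/2}$. For reversible $L$, the map $L^*$ is self-adjoint and nonpositive for the inner product $\operatorname{Tr}(X^*\sigma^{1/2}Y\sigma^{1/2})$. Hence $\operatorname{Tr}(XL\rho)=0$ implies $L\rho=0$. The Hamiltonian velocity $i[\log\sigma,\rho]$ violates this implication whenever $\rho$ does not commute with $\sigma$.

*KMS cannot be replaced by GNS.* Protocols with GNS detailed balance commute with conjugation by $\sigma^{it}$, so they cannot approximate the example in [8].

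*Uniform ancillas do not suffice, even for uniform $\sigma$.* In that case reversible semigroups are mixtures of unitary channels [14], and all limits of protocols are factorizable. Non-factorizable unital channels exist in every dimension at least three [10].

## 3. Protocols and Their Lyapunov Functions

### 3.1. Elementary Moves

Consider four moves on a system with a specified equilibrium:

1. attach a thermal ancilla;
2. discard a tensor factor, provided that the equilibrium is a product;
3. conjugate both the state and the equilibrium by a unitary;
4. apply $e^L$, where $L$ is reversible for the current equilibrium.

Let $\mathcal R(\sigma,\sigma')$ be the closure of the set of finite compositions of moves leading from $\sigma$ to $\sigma'$.

**Lemma 1.** *Every $T\in\mathcal R(\sigma,\sigma)$ has approximations of the form (1).*

*Proof.* In a finite composition, attach all ancillas first, postpone all discards, and move the unitaries past the semigroups. The channel becomes

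$$
\rho\mapsto\operatorname{Tr}_{\mathcal A'}\bigl[U\,e^{L_n}\cdots e^{L_1}(\rho\otimes\tau)\,U^*\bigr],
\qquad U(\sigma\otimes\tau)U^*=\sigma\otimes\tau'.
$$

Traces of powers show that $\tau$ and $\tau'$ are unitarily equivalent. We may therefore assume $\tau'=\tau$ and $U=e^{iB}$, with $B$ Hermitian and commuting with $\sigma\otimes\tau$.

To remove $U$, attach a uniform register $\mathbb C^N$. Put

$$
D=\operatorname{diag}(1,\dots,1,1-N),\qquad W_\theta=e^{i\theta B\otimes D}.
$$

Let $E_0$ be the complete reset of the register, and let $E_\theta=\operatorname{Ad}W_\theta\circ E_0\circ\operatorname{Ad}W_\theta^*$. The generator $E_\theta-\mathrm{id}$ is reversible, and its semigroup tends to $E_\theta$. Moreover,

$$
E_1E_{(k-1)/k}\cdots E_{1/k}(Y\otimes1/N)=W_1(\Lambda_k^kY\otimes1/N)W_1^*,
$$

where $\Lambda_k=N^{-1}\sum_a\operatorname{Ad}e^{-iD_{aa}B/k}$. Since $\operatorname{Tr}D=0$, we have $\Lambda_k=\mathrm{id}+O(k^{-2})$. As $k\to\infty$, the marginal therefore tends to a matrix within $2\|Y\|_1/N$ of $UYU^*$. Finish by running the reset semigroup on all ancillas. $\square$

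**Lemma 2.**

*(a) Let $\sigma=\sigma_0\oplus e$ and $\sigma'=\sigma_0\oplus e'$, where $\operatorname{Tr}e=\operatorname{Tr}e'=\lambda\operatorname{Tr}\sigma$. Some $S\in\mathcal R(\sigma,\sigma')$ satisfies*

$$
\|S(\rho\oplus r)-\rho\oplus0\|_1\le2\lambda\|\rho\|_1+\|r\|_1
$$

*for all Hermitian $\rho,r$.*

*(b) If $S\in\mathcal R(\sigma,\sigma')$ and $e>0$, some member of $\mathcal R(\sigma\oplus e,\sigma'\oplus e)$ acts as $S\oplus\mathrm{id}$ on block diagonal inputs.*

*Proof.* (a) Normalize $\operatorname{Tr}\sigma=1$, and let $\mathcal H_0$ be the space of $\sigma_0$. Attach $\sigma'$. Swap the two factors on $\mathcal H_0\otimes\mathcal H_0$, and act as the identity on its orthogonal complement. This unitary commutes with $\sigma\otimes\sigma'$. After discarding the first factor, $\rho\oplus0$ has become $(1-\lambda)\rho\oplus(\operatorname{Tr}\rho)e'$. The estimate follows because channels contract the trace norm.

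(b) By composition and compactness it suffices to treat one move. Moves 3 and 4 extend directly. To attach or discard $\tau$ on the first summand only, attach to the whole system the ancilla

$$
\alpha=\frac1N\bigoplus_{k=0}^{N-1}\tau^{\otimes k}.
$$

After a shift of $k$, the equilibria $(\sigma\oplus e)\otimes\alpha$ and $((\sigma\otimes\tau)\oplus e)\otimes\alpha$ agree except for summands of relative trace at most $1/N$. Pass between them by (a), and discard $\alpha$. This gives the required map in either direction with error $O(1/N)$. $\square$

### 3.2. Trace-Form Functions

Fix an integer $m$. An *experiment* $p=(\sigma,\rho)$ consists of an equilibrium and a tuple $\rho=(\rho_1,\dots,\rho_m)$ of Hermitian matrices. Linear operations act on all its entries. Put

$$
\|\rho\|_1=\sum_k\|\rho_k\|_1,\qquad |p|=\|\sigma\|_1+\|\rho\|_1.
$$

The same formula defines $|p-p'|$ for experiments on one space. Call $p$ *dominated* if $-\sigma\le\rho_k\le\sigma$ for all $k$.

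Write $p\to p'$ if $p'=Sp$ for some $S\in\mathcal R(\sigma,\sigma')$. By Lemma 2(b), this relation survives adding the same direct summand to both sides.

**Definition 2.** A *trace-form Lyapunov function* is a real function on experiments such that

$$
F(p\oplus q)=F(p)+F(q),\qquad |F(p)|\le|p|,\qquad p\to q\ \Longrightarrow\ F(q)\le F(p).
$$

Such a function is invariant under unitaries and thermal ancillas. For $a,b>0$, the experiment $ap\oplus bp$ is $(a+b)p$ with an ancilla attached. Thus $a\mapsto F(ap)$ is additive and locally bounded, which gives $F(ap)=aF(p)$.

Discarding the register in $a(\sigma,\rho)\oplus(1-a)(\sigma,\rho')$ shows that $F(\sigma,\cdot)$ is convex. Convexity and the linear bound imply

$$
|F(\sigma,\rho)-F(\sigma,\rho')|\le\|\rho-\rho'\|_1. \tag{2}
$$

**Theorem 2.** *Every trace-form Lyapunov function satisfies $F(Tp)\le F(p)$ for all dominated $p=(\sigma,\rho)$ and all channels with $T\sigma>0$.*

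The proof occupies Sections 4 and 5.

### 3.3. From Functions to the Order

*Proof of Theorem 1, assuming Theorem 2.* Choose a dominated $p=(\sigma,\rho)$ whose entries $\rho_k$ span the Hermitian matrices.

Consider finite formal real combinations $\sum a_i[p_i]$ of experiments, with norm $\sum|a_i||p_i|$. Let $\mathcal C$ be the convex cone generated by

$$
[q']-[q]\quad(q\to q'),\qquad \pm\bigl([q\oplus r]-[q]-[r]\bigr).
$$

A linear functional of norm at most one that is nonpositive on $\mathcal C$ is exactly a trace-form Lyapunov function. By Theorem 2 and the Hahn–Banach theorem, $[Tp]-[p]$ lies in the closure of $\mathcal C$.

Approximate it within $\varepsilon$ by a nonnegative rational combination of the generators, with common denominator $n$. Multiply by $n$, move negative terms to the other side, and take the direct sum of the experiments on each side. The additivity relations contribute the same summand $r$ to both sides. We obtain a unitary equivalence

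$$
p^{\oplus n}\oplus q'\oplus r\oplus g\ \cong\ (Tp)^{\oplus n}\oplus q\oplus r\oplus g',
$$

where $q\to q'$ and $|g|+|g'|\le n\varepsilon$. With $c=q\oplus r$, this gives

$$
p^{\oplus n}\oplus c\oplus g\ \to\ (Tp)^{\oplus n}\oplus c\oplus g'.
$$

Repeat this transformation $N$ times with the same $c$, and divide by $nN$. The copies of $p$ and of $Tp$ now amount to a uniform ancilla. For large $N$ we get

$$
p\oplus f\to Tp\oplus f',\qquad |f|,|f'|\le2\varepsilon.
$$

The equilibria of $f$ and $f'$ have a common trace $\lambda\le2\varepsilon$. By Lemma 2(a), we can replace each of them by $\lambda\sigma$, with error $O(\varepsilon)$. Up to normalization, $\sigma\oplus\lambda\sigma$ is $\sigma$ with an ancilla attached. Hence some $T_\varepsilon\in\mathcal R(\sigma,\sigma)$ satisfies $|T_\varepsilon p-Tp|\le C_p\varepsilon$.

The entries of $p$ span, so $T_\varepsilon\to T$. Thus $T\in\mathcal R(\sigma,\sigma)$, and Lemma 1 applies. $\square$

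## 4. Filters

From now on, $F$ is a fixed trace-form Lyapunov function.

### 4.1. Reversible Losses and Feedback

Fix an experiment $q=(\beta,y)$ on a space $\mathcal B$, a subgradient $\ell$ of $F(\beta,\cdot)$ at $y$, and an equilibrium $e$ on a space $\mathcal E$, which may be zero-dimensional. By (2), $\ell$ has norm at most one.

For an equilibrium $\tau$ on $\mathcal V$ and a Hermitian tuple $Z$ on $(\mathcal V\otimes\mathcal B)\oplus\mathcal E$, put

$$
\Phi(\tau,Z)=F\bigl((\tau\otimes\beta)\oplus e,\ ((\tau\otimes y)\oplus0)+Z\bigr)
-(\operatorname{Tr}\tau)F(q)-\ell(\operatorname{Tr}_{\mathcal V}Z).
$$

Here the partial trace acts on the first diagonal block. For $K:\mathcal V\to\mathcal V'$, write $\widetilde K=(K\otimes1)\oplus1$.

**Lemma 3.** *If $\tau,\tau'>0$, $\|K\|\le1$ and $K\tau K^*\le\tau'$, then*

$$
\Phi(\tau',\widetilde KZ\widetilde K^*)\le\Phi(\tau,Z). \tag{3}
$$

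*Proof.* Call an operator between two spaces with specified equilibria *good* if (3) holds for all $q,\ell,e,Z$. Products and limits of good operators are good. If $K$ is good, so is $K\oplus1$, because the new summand can be included in $\mathcal E$. An isometry $I$ with $I\tau=\tau'I$ gives equality in (3), by additivity.

*Step 1: reversible losses.* Suppose that $G\tau^{1/2}$ is Hermitian and

$$
G+G^*=\sum_j|v_j\rangle\langle v_j|\ge0.
$$

We show that $K=e^{-tG}$ is good. Add to $\mathcal V$ a reservoir level $|0\rangle$ of equilibrium weight $w$. Use the jump operators

$$
|0\rangle\langle v_j|,\qquad w^{-1/2}\tau^{1/2}|v_j\rangle\langle0|,
$$

and extend $G$ to this level by the scalar $(2w)^{-1}\sum_j\langle v_j|\tau|v_j\rangle$. This generator is reversible for $\tau\oplus w$. Tensor it with the identity on $\mathcal B$ and extend it by zero to $\mathcal E$.

Start the reservoir block in $wq$. The part $(\tau\oplus w)\otimes y$ is stationary, and no coherence with the reservoir block is created. As $w\to\infty$, the deviation at time $t$ tends to

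$$
\widetilde KZ\widetilde K^*\ \oplus\ \operatorname{Tr}_{\mathcal V}(Z-\widetilde KZ\widetilde K^*).
$$

For any deviation $Z_0$ in the reservoir, convexity and homogeneity give

$$
F(w\beta,wy+Z_0)\ge wF(q)+\ell(Z_0).
$$

Monotonicity and additivity now give (3) in the limit.

Taking $G=1-P$ and $t\to\infty$ shows that orthogonal projections $P$ commuting with $\tau$ are good. Consequently, the adjoints of the isometries above are also good.

*Step 2: feedback.* Let $E$ be a good contraction from $(\mathcal V,\tau)$ to itself, and let $0<r<1$. Embed $\mathcal V$ in $n+1$ copies of itself by

$$
x\mapsto(x/\sqrt n,\dots,x/\sqrt n,0).
$$

For $j=1,\dots,n$, first apply the unitary

$$
\begin{pmatrix}-r&\sqrt{1-r^2}\\ \sqrt{1-r^2}&r\end{pmatrix}
$$

to copy $j$ and the last copy, and then apply $E$ to the last copy. Finally apply the adjoint of the embedding. All these operations are good, and their product is

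$$
\frac1n\sum_{j=1}^n\Bigl(-r+(1-r^2)\sum_{i=1}^{j-1}r^{i-1}E^i\Bigr)
\ \longrightarrow\ (E-r)(1-rE)^{-1}.
$$

Set $E=e^{-tG}$ and $r=e^{-t}$, and let $t\to0$. It follows that $(1-G)(1+G)^{-1}$ is good for every $G$ from Step 1.

*Step 3: symmetrization.* For $0<a<1$, define on $\mathcal V\oplus\mathcal V'$

$$
S=a\begin{pmatrix}0&\tau^{1/2}K^*(\tau')^{-1/2}\\K&0\end{pmatrix}.
$$

The two assumptions on $K$ give $\|S\|\le a$. Also, $S(\tau\oplus\tau')^{1/2}$ is Hermitian. Put $G=(1-S)(1+S)^{-1}$. Then $G(\tau\oplus\tau')^{1/2}$ is Hermitian too, and

$$
G+G^*=2(1+S^*)^{-1}(1-S^*S)(1+S)^{-1}\ge0.
$$

By Step 2, $S=(1-G)(1+G)^{-1}$ is good. So is its block $aK$. Let $a\to1$. $\square$

### 4.2. Filtering and Continuity

**Lemma 4.**

*(a) Let $p$ have equilibrium $(\tau\otimes\beta)\oplus e$. Let $0\le M<1$ be a nonzero operator on $\mathcal V$, and put $K=(1-M)^{1/2}$. Then*

$$
F(p)\ge F(\widetilde Kp\widetilde K^*)+F\bigl(\operatorname{Tr}_{\mathcal V}[(M\otimes1)p]\bigr), \tag{4}
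$$

*where the last term uses the first diagonal block of $p$.*

*(b) For dominated experiments on the same space,*

$$
|F(p)-F(p')|\le C_m(\operatorname{Tr}\sigma+\operatorname{Tr}\sigma')^{1/2}|p-p'|^{1/2}, \tag{5}
$$

*where $C_m$ does not depend on the dimension.*

*Proof.* (a) Apply Lemma 3 with $\tau'=K\tau K$ and

$$
q=\operatorname{Tr}_{\mathcal V}[(M\otimes1)p]\big/\operatorname{Tr}(M\tau).
$$

For this choice, the deviation $Z$ of $p$ satisfies $\operatorname{Tr}_{\mathcal V}[(M\otimes1)Z]=0$. The terms with $\ell$ cancel, and (3) becomes (4).

(b) Put $\omega=\sigma'+(\sigma-\sigma')_+$ and $K=(\sigma')^{1/2}\omega^{-1/2}$. Since $\omega\ge\sigma$ and $\omega\ge\sigma'$, we have $\|K\|\le1$ and $K\sigma K^*\le\sigma'$.

The Powers–Størmer inequality [15] states that $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\ge0$. It gives

$$
\|(1-K)\sigma^{1/2}\|_2^2\le\|\omega^{1/2}-(\sigma')^{1/2}\|_2^2\le\|\sigma-\sigma'\|_1.
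$$

By domination, $\rho_k=\sigma^{1/2}X_k\sigma^{1/2}$ with $\|X_k\|\le1$. Therefore

$$
\|\rho-K\rho K^*\|_1\le2m(\operatorname{Tr}\sigma)^{1/2}\|\sigma-\sigma'\|_1^{1/2}.
$$

Use Lemma 3 with the scalar experiment $q=(1,0)$, and then use (2). This yields

$$
F(p')-F(p)\le|p-p'|+2\|\rho-K\rho K^*\|_1.
$$

Now exchange $p$ and $p'$, and note that $|p-p'|\le(m+1)(\operatorname{Tr}\sigma+\operatorname{Tr}\sigma')$. $\square$

By (5), $F$ extends continuously to dominated experiments with $\sigma\ge0$. The extension equals the value on the support of $\sigma$, as is seen by adding a summand $(\varepsilon1,0)$ and letting $\varepsilon\to0$.

## 5. Measurements

### 5.1. Amplitudes and One Weak Measurement

Fix Hermitian contractions $X_1,\dots,X_m$ on $\mathcal H$. An *amplitude* is an operator $\psi$ on $\mathcal H$, or on $\mathcal H$ tensored with ancillas. It defines the dominated experiment

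$$
p[\psi]=\bigl(\psi\psi^*,\ (\psi(X_k\otimes1)\psi^*)_k\bigr).
$$

Write $F(\psi)=F(p[\psi])$. Then $F(\psi\otimes\tau^{1/2})=F(\psi)$ for every thermal ancilla, and (5) gives

$$
|F(\psi)-F(\chi)|\le C_m(\|\psi\|_2+\|\chi\|_2)^{3/2}\|\psi-\chi\|_2^{1/2}. \tag{6}
$$

Call a pair of invertible operators $(\psi,K)$ *$(h,R)$-adapted* if

$$
\psi\psi^*=ce^A,\qquad K\psi\psi^*K^*=ce^{A'},
$$

where $A,A'$ are Hermitian with spectra in $h\mathbb Z\cap[-R,R]$, and the operator $c>0$ commutes with $A,A',K$.

The next lemma turns the filter (4) into a weak measurement with Kraus operator close to $\sqrt\Delta\,K$. Its constants do not depend on the dimension.

**Lemma 5.** *Given $b,R,\delta>0$, there is $\kappa\in(0,1]$ with the following property. For each $h\in(0,1)$ there are a thermal ancilla $\tau$ and a number $\Delta\in[\kappa h,h]$ such that every $(h,R)$-adapted pair with $\|K\|\le b$ admits an invertible contraction $W$ for which $\psi'=W(\psi\otimes\tau^{1/2})$ satisfies*

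$$
F(\psi)\ge F(\psi')+\Delta\bigl(F(K\psi)-\delta\|\psi\|_2^2\bigr), \tag{7}
$$

$$
\psi'=\bigl(\psi-\tfrac12\Delta D\psi\bigr)\otimes\tau^{1/2}+\zeta,\qquad
\|D-K^*K\|\le\delta,\qquad \|\zeta\|_2^2\le\delta\Delta\|\psi\|_2^2. \tag{8}
$$

*Here $\zeta$ is orthogonal to all operators $\xi\otimes\tau^{1/2}$. If $A=0$ and $K=e^{A'/2}$, then $W$ commutes with $Q\otimes1$ for every $Q$ commuting with $A'$.*

The proof is in the Appendix.

### 5.2. The Splitting Inequality

**Proposition 1.** *For every dominated experiment $p$ and every $0\le Q\le1$,*

$$
F(p)\ge F(Q^{1/2}pQ^{1/2})+F\bigl((1-Q)^{1/2}p(1-Q)^{1/2}\bigr). \tag{9}
$$

*Proof.* By continuity, assume $\sigma>0$ and $0<Q<1$. Normalize $\operatorname{Tr}\sigma=1$, and write $p=p[\varphi]$ with $\varphi=\sigma^{1/2}$.

We run the following argument twice. The first run assumes $[Q,\sigma]=0$ and uses Step 1a. The second treats arbitrary $Q$ and uses Step 1b, which relies on the conclusion of the first run.

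For $0\le t\le1$, put

$$
\varphi_t=(1-tQ)^{1/2}\varphi,\qquad J_t=Q^{1/2}(1-tQ)^{-1/2},\qquad B_t=\varphi^{-1}J_t\varphi.
$$

Then

$$
\dot\varphi_t=-\tfrac12J_t^2\varphi_t,\qquad J_t\varphi_t=\varphi_tB_t=Q^{1/2}\varphi. \tag{10}
$$

Choose $b\ge1$ such that $b^{-1}\le J_t\le b$ and $\|B_t\|\le b$ for all $t$. Below, $C$ depends only on $\sigma,Q,m$.

Fix $\delta\in(0,1)$ and put $R=\delta^{-2}+2\log b+2$. Take $\kappa$ from Lemma 5, set $h=\kappa\delta$, and take the corresponding $\tau$ and $\Delta$. Thus

$$
\Delta\le h\le\delta,\qquad h^2\le\delta\Delta. \tag{11}
$$

For $n\Delta\le1$, we construct random invertible amplitudes $\psi_n$, each with finitely many values, starting from $\psi_0=\varphi$. They will approximate

$$
\chi_n=\varphi_{n\Delta}\otimes(\tau^{1/2})^{\otimes n}.
$$

Put $\eta_n=\|\psi_n-\chi_n\|_2$, $J=J_{n\Delta}\otimes1$ and $B=B_{n\Delta}\otimes1$.

Given $\psi_n$, we first construct a random $(h,R)$-adapted pair $(\psi,K)$ with $\|K\|\le b$. With $\eta=\|\psi-\chi_n\|_2$, it will satisfy

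$$
\mathbb EF(\psi)\le F(\psi_n),\qquad
\mathbb E\|\psi\|_2^2=\|\psi_n\|_2^2,\qquad
\mathbb E\eta^2\le\eta_n^2+h^2\|\psi_n\|_2, \tag{12}
$$

$$
\|(K-J)\psi\|_2+\|(K^*K-J^2)\psi\|_2\le C(\eta+\delta). \tag{13}
$$

The expectations in (12) are conditional on $\psi_n$. We repeatedly use $\|\psi\|_2\le1+\eta$.

*Step 1a: the commuting case.* Assume inductively that $\psi_n\psi_n^*$ commutes with $Q\otimes1$. Set $\psi=\psi_n$, $c=\psi\psi^*$ and $A=0$. Obtain $A'$ by rounding the eigenvalues of $\log J^2$ down to $h\mathbb Z$, and set $K=e^{A'/2}$. Then (12) and (13) hold. The last assertion of Lemma 5 will preserve the commutation hypothesis.

*Step 1b: the general case.* We first round the equilibrium $\omega=\psi_n\psi_n^*$ to a lattice. For $u\in[0,h)$ define $Y_u>0$ by

$$
Y_u^2=\frac h{1-e^{-h}}\exp\bigl(-((\log\omega-u)\bmod h)\bigr).
$$

The mean of $Y_u^2$ over $u$ is the identity. The spectrum of $\log(Y_u^2\omega)$ lies in one coset of $h\mathbb Z$.

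The interval $[0,h)$ splits into finitely many subintervals on which $Y_u$ varies only by a scalar factor. Replace $Y_u$ on each subinterval by its root mean square there. This gives a finitely valued random function $Y$ of $\omega$, with the same lattice property, such that

$$
\mathbb EY^2=1,\qquad\|Y-1\|\le h.
$$

Set $\psi=Y\psi_n$. Repeated use of the commuting case of (9), together with homogeneity, gives the first inequality in (12). The equality follows from $\mathbb EY^2=1$. The last inequality follows from

$$
\|1-\mathbb EY\|=\tfrac12\|\mathbb E(Y-1)^2\|\le h^2/2.
$$

Next we restrict the range of frequencies. Write $\psi=sU$, with $U$ unitary and $s=\operatorname{diag}(s_i)>0$ in a suitable basis. The numbers $\log s_i^2$ lie in a coset of $h\mathbb Z$. Cut this coset into blocks of $\lceil\delta^{-2}/h\rceil$ consecutive points, and let $J'$ be the corresponding block diagonal part of $J$. For a uniformly chosen offset of the cuts, indices $i,j$ are separated with probability at most

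$$
\min\{1,\delta^2|\log(s_i^2/s_j^2)|\}.
$$

Put $B'=UBU^*$ and $E=Js-sB'$. By (10), $\|E\|_2\le2b\eta$. We average $\sum|J_{ij}|^2s_j^2$ over the offset, the sum being over separated pairs. For $s_i\ge s_j$, use $s_j^2\log(s_i^2/s_j^2)\le s_i^2$. For $s_i<s_j$, use

$$
|J_{ij}|^2s_j^2\le2|E_{ij}|^2+2s_i^2|B'_{ij}|^2,\qquad s_i^2\log(s_j^2/s_i^2)\le s_j^2.
$$

It follows that some offset satisfies

$$
\|(J-J')\psi\|_2^2\le8b^2\eta^2+3b^2\delta^2\|\psi\|_2^2. \tag{14}
$$

Fix this offset. On each block, let $c$ be the exponential of its left endpoint, and put $A=\log s^2-\log c$. Obtain $A'$ by rounding the eigenvalues of $\log(J'e^AJ')$ down to $h\mathbb Z$, and set

$$
K=e^{A'/2}(J'e^AJ')^{-1/2}J'.
$$

All these operators are block diagonal, and $b^{-1}\le J'\le b$. Hence $(\psi,K)$ is $(h,R)$-adapted, with $\|K\|\le b$ and $\|K-J'\|\le bh$. Finally,

$$
((J')^2-J^2)\psi=J'(J'-J)\psi+(J'-J)\psi B+(J'-J)(J\psi-\psi B).
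$$

This identity and (14) give (13).

*Step 2: iteration.* Let $\psi_{n+1}$ be the amplitude supplied by Lemma 5 for $(\psi,K)$. Since $W$ is a contraction, $\mathbb E\|\psi_n\|_2^2\le1$ for all $n$. Equations (8) and (13) give

$$
\|D\psi-J^2\chi_n\|_2\le C(\eta+\delta).
$$

Compare (8) with the differential equation in (10), and use the orthogonality of $\zeta$. We obtain

$$
\eta_{n+1}^2\le\bigl(\eta+C\Delta(\eta+\delta)\bigr)^2+\delta\Delta(1+\eta)^2
\le(1+C\Delta)\eta^2+C\delta\Delta.
$$

By (11), (12) and the discrete Gronwall inequality,

$$
\mathbb E\eta_n^2\le C\delta\qquad(n\Delta\le1).
$$

The same bound holds for $\mathbb E\eta^2$, and hence for $\mathbb E\|K\psi-J\chi_n\|_2^2$, at every step. From (6), (10) and Hölder's inequality,

$$
\mathbb E|F(\psi_n)-F(\varphi_{n\Delta})|\le C\delta^{1/4},\qquad
\mathbb E|F(K\psi)-F(Q^{1/2}\varphi)|\le C\delta^{1/4}.
$$

Sum (7), using (12), over $n=\lfloor1/\Delta\rfloor$ steps:

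$$
F(\varphi)\ge F(\varphi_{n\Delta})+n\Delta\,F(Q^{1/2}\varphi)-C\delta^{1/4}.
$$

Letting $\delta\to0$ proves (9). $\square$

### 5.3. The Data Processing Inequality

*Proof of Theorem 2.* Let $\sum_aK_a^*K_a=1$. By polar decomposition and restriction to supports,

$$
F(K_apK_a^*)=F(|K_a|p|K_a|).
$$

Apply (9) with $Q=K_1^*K_1$. The operators $K_a(1-Q)^{-1/2}$, $a\ge2$, form a Kraus family on the support of $1-Q$. Induction gives

$$
F(p)\ge\sum_aF(K_apK_a^*). \tag{15}
$$

For two dominated experiments on the same space, apply (15) to $p\oplus p'$ with the row operators $2^{-1/2}(1,\pm1)$. This gives

$$
F(p)+F(p')\ge F(p+p').
$$

Taking the $K_a$ to be Kraus operators of $T$, we conclude that

$$
F(Tp)\le\sum_aF(K_apK_a^*)\le F(p).\qquad\square
$$

This also completes the proof of Theorem 1.

## 6. History of the Constructions

The closest classical results concern memory in equilibrium. Czartowski, de Oliveira Junior and Korzekwa [12] showed how it enlarges the set of Markovian thermal transformations. Fritz and Rivera [13] approximated measure-preserving automorphisms by products of conditional expectations. The closest quantum result is that of Son and Ng [11], whose protocols remain covariant under time evolution.

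Several devices in the proof are established ones:

- Separation by additive monotones, as in Section 3.3, is part of the theory of ordered commutative monoids [16].
- Direct sums of tensor powers, as in Lemma 2, are familiar from catalysis [17].
- Lemma 1 uses dragging by repeated projections [18].
- The Cayley transform in Lemma 3 is a standard transfer function of linear feedback networks; see [19] for the quantum theory.
- The controlled shifts in the Appendix follow Åberg's energy ladder [20].
- The decomposition of a measurement into weak measurements was studied by Oreshkov and Brun [21].

Two further steps make these devices compatible with detailed balance. Lemma 3 produces filters that need not commute with the equilibrium. Proposition 1 iterates them while the equilibrium changes, with errors independent of the growing number of ancillas.

## 7. Conclusion

In finite dimension, with thermal ancillas and up to approximation, KMS detailed balance places no restriction on a channel beyond preservation of the equilibrium. The equivalence of reversible and general kinetics found in [1] therefore has a quantum counterpart. Unlike the classical statement it needs an ancilla, and it reproduces the entire channel.

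The proof gives no useful bound on the size of the ancilla or on the number of semigroups. Finding these costs, and deciding what can be achieved with local generators, are left open.

## Appendix

*Proof of Lemma 5.* Choose $w\ge\max(1,R)$ large and $\varepsilon\in(0,1)$ small, depending only on $b,R,\delta,m$. Put $N=\lceil w/h\rceil$. The ancilla is a ladder with levels and weights

$$
I=\{l\in\mathbb Z:\ 1-2R/h\le l\le N+2R/h\},\qquad
\tau_l=e^{-lh}/z,\qquad z=\sum_{l\in I}e^{-lh}.
$$

Define

$$
v=\sum_{l=1}^Ne^{lh/2}|l\rangle,\qquad\gamma=\varepsilon/\|v\|^2,\qquad\Delta=\gamma N/z.
$$

We have $z\le2e^{2R}/h$ and $\|v\|^2\le Ne^{w+1}$. Cauchy–Schwarz gives $z\|v\|^2\ge N^2$. Thus $\kappa h\le\Delta\le h$, with $\kappa=\frac12\varepsilon e^{-2R-w-1}$.

Let $(\psi,K)$ be adapted. Then $U_0=e^{-A'/2}Ke^{A/2}$ is unitary and commutes with $c$. Let $P_n$ and $P_n'$ be the spectral projections of $A$ and $A'$ at $nh$. With the shift $S|l\rangle=|l+1\rangle$ on $\ell^2(\mathbb Z)$, define the unitary

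$$
U=\Bigl(\sum_nP_n'\otimes S^n\Bigr)(U_0\otimes1)\Bigl(\sum_nP_n\otimes S^{-n}\Bigr).
$$

On finitely supported vectors, it intertwines $ce^A\otimes\operatorname{diag}(e^{-lh})$ with $ce^{A'}\otimes\operatorname{diag}(e^{-lh})$.

The unitary $U$ changes the ladder index by at most $2R/h$. The preimage of the window $1\le l\le N$ therefore lies within the finite ladder $I$. This preimage is a direct summand on which the equilibrium is unitarily equivalent to

$$
K\psi\psi^*K^*\otimes\operatorname{diag}(\tau_1,\dots,\tau_N).
$$

Apply Lemma 4(a) to this summand, with $M=\gamma|v\rangle\langle v|$. Let $V$ be the restriction of $(1\otimes\langle v|)U$ to the finite ladder, and put $W=(1-\gamma V^*V)^{1/2}$. We obtain

$$
F(\psi)\ge F\bigl(W(\psi\otimes\tau^{1/2})\bigr)+F\bigl(\gamma V(p[\psi]\otimes\tau)V^*\bigr). \tag{16}
$$

Write $K(d)=\sum_nP'_{n+d}KP_n$. The exponential factors in $U_0$ and $v$ cancel, giving

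$$
V(x\otimes|l\rangle)=e^{lh/2}K_lx,\qquad K_l=\sum_{d:\ 1\le l+d\le N}K(d).
$$

Hence $\gamma V(Y\otimes\tau)V^*=\Delta\Lambda(Y)$, where

$$
\Lambda(Y)=\frac1N\sum_lK_lYK_l^*
=\sum_{d,d'}\Bigl(1-\frac{|d-d'|}N\Bigr)_+K(d)YK(d')^*.
$$

Equivalently,

$$
\Lambda(Y)=\int K^\theta Y(K^\theta)^*\,d\mu_N(\theta),\qquad
K^\theta=e^{i\theta A'/h}Ke^{-i\theta A/h},
$$

where $\mu_N$ is the Fejér probability measure

$$
d\mu_N=\frac{\sin^2(N\theta/2)}{2\pi N\sin^2(\theta/2)}\,d\theta,\qquad-\pi\le\theta\le\pi.
$$

We have $\|K^\theta-K\|\le2b\min\{1,R|\theta|/h\}$ and $\mu_N(|\theta|>a)\le\pi/(Na)$. Taking $a=h/\sqrt{Rw}$ gives

$$
\int\|K^\theta-K\|\,d\mu_N\le(2+2\pi)b\sqrt{R/w}. \tag{17}
$$

For large $w$, equations (5), (16) and (17) prove (7).

Since $VV^*=\|v\|^2\,1$, we can write

$$
W=1-\tfrac12\nu\gamma V^*V,\qquad\nu=\frac2{1+\sqrt{1-\varepsilon}}\in[1,1+\varepsilon].
$$

The orthogonal projection of $W(\psi\otimes\tau^{1/2})$ onto the operators $\xi\otimes\tau^{1/2}$ is $(\psi-\frac12\Delta D\psi)\otimes\tau^{1/2}$, with $D=\nu\Lambda^*(1)$. By (17),

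$$
\|D-K^*K\|\le Cb^2(\varepsilon+\sqrt{R/w})
$$

with an absolute constant $C$. The orthogonal remainder satisfies

$$
\|\zeta\|_2^2\le\tfrac14\nu^2\gamma^2\|v\|^2\|V(\psi\otimes\tau^{1/2})\|_2^2
\le\varepsilon\Delta b^2\|\psi\|_2^2.
$$

This proves (8) for suitable $w$ and $\varepsilon$.

Finally, if $A=0$ and $K=e^{A'/2}$, then $U=\sum_nP_n'\otimes S^n$. Thus $V^*V$, and hence $W$, commutes with $Q\otimes1$ whenever $Q$ commutes with $A'$. $\square$
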